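# Perturb-and-Project Is Optimal Among Efficient Algorithms: Private Queries on Marginals and Planted Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturb-and-project privately releases $k$-way marginals in polynomial time from about $n^{k/4}$ records with $n$ features, or from about $t^{k/2}$ records that are $t$-sparse. In exponential time, about $\sqrt n$ and $\sqrt t$ records suffice, for any workload of linear combinations of marginals. We show that for such workloads both gaps are inherent. Under the planted clique hypothesis, no polynomial-time private algorithm answers counting queries on *pairs* of $t$ categorical attributes from $t/\log t$ records. For queries on $k$ attributes, hypergraph planted clique gives the threshold $t^{k/2}$. For dense records, tensor PCA gives $n^{k/4}$. These bounds apply to all algorithms, with full access to the records and no restriction on their output. We match them by extending perturb-and-project to arbitrary workloads, for every $k$ in the sparse case and for even $k$ in the dense case. Finally, for convex sets given by a projection oracle, we prove unconditionally that the Gaussian complexity bound of perturb-and-project is optimal up to a constant factor among efficient algorithms, even on sets where inefficient ones do polynomially better.

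## 1 Introduction

The perturb-and-project framework releases a vector of statistics by adding Gaussian noise and projecting onto a convex set $\mathcal S$ that contains all feasible answers (Nikolov et al., 2013; Dwork et al., 2015a; Cohen-Addad et al., 2024). Its squared error is bounded by the noise level times the Gaussian complexity of $\mathcal S$. When the natural set is intractable, one projects onto a relaxation and pays for its larger Gaussian complexity.

For $k$-way marginals this price is steep. Using sum-of-squares relaxations, Cohen-Addad et al. (2024) obtain complexity about $n^{k/4}$ for dense records and $t^{k/2}$ for $t$-sparse records. The exact sets have complexity about $\sqrt n$ and $\sqrt t$. They observe that the larger values are the conjectured thresholds for computing injective norms of random tensors, and suggest that their guarantees may be optimal.

Hardness of tensor norms does not by itself limit a private algorithm. The algorithm need not project, and it may access the data adaptively. It also *holds the records*, which are the very solutions that a planted problem is supposed to hide. Known lower bounds against unrestricted algorithms get around this with queries that decrypt ciphertexts. They do not address queries on a constant number of attributes.

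**Our Contribution.** We show that the exponents of perturb-and-project are the computational price of privacy for linear combinations of marginals. The main step is a general reduction: a private algorithm that is accurate on $m$ records can detect one further hidden record, planted with signal-to-noise ratio about $m$. The reduction loses only logarithmic factors, so the known planted thresholds become thresholds for privacy. To our knowledge, this is the first information-computation gap for unrestricted private release of queries of constant degree. It appears already at degree two.

## 2 Results

A dataset $D$ consists of $m$ records from a universe $\mathcal X\subseteq\{0,1\}^n$. Adjacent datasets differ in one record. A *workload of order $k$* is a map $q:\mathcal X\to\mathbb R^d$ whose coordinates are polynomials of degree at most $k$. Equivalently, the entries of $q(D):=\sum_{x\in D}q(x)$ are linear combinations of marginals of order at most $k$.

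The workload is *normalized* if $\|q(x)\|\le1$ on $\mathcal X$. An algorithm receives the coefficients of $q$, which are public, and the dataset $D$. Its *error* is $\mathbb E\|\hat{\mathbf y}-q(D)\|^2$, where $\hat{\mathbf y}$ is its output. Error $m^2$ is trivial. For $d$ counting queries scaled by $1/\sqrt d$, the error is the average query-wise squared error.

In unbounded time, every normalized workload can be answered with error $O(m\sqrt{\log|\mathcal X|\log(2/\delta)}/\varepsilon)$; see Fact C.1. Throughout, $k$ is fixed and $\varepsilon\le1$.

**Sparse datasets.** Suppose that records have $t$ categorical attributes, any of which may be missing. Their one-hot encodings are $t$-sparse. A *$k$-attribute counting query* counts the records that fall in a given set of cells of one $k$-way marginal table.

**Theorem 2.1 (Counting queries).** *Fix $k\ge2$ and $\gamma>0$, and assume the planted clique hypothesis of order $k$ (Hypothesis 5.4). Let $t\to\infty$, let $\omega(1)\le m\le t^{O(1)}$ and $\delta\le1/(400m)$, and put*
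$$\tau=\frac{t^{k/2}}{\varepsilon\log t}.$$
*Consider $t$ attributes with $\max\{1,\lfloor m/\tau\rfloor\}\cdot\lceil t^{1+\gamma}\rceil$ values each. For an absolute constant $c>0$, no polynomial-time $(\varepsilon,\delta)$-differentially private algorithm has error at most*
$$c\cdot m\cdot\min\{m,\tau\}$$
*on all workloads of $k$-attribute counting queries, normalized by a common factor.*

When $m\le\tau$, the hard workloads have two queries for each set of $k$ attributes, and the conclusion is that the root mean squared error of the counts is $\Omega(m)$. Take $k=2$, where the hypothesis is the usual one about graphs. The Gaussian mechanism answers these queries from $\tilde O(t)$ records, and exponential-time algorithms need only $\tilde O(\sqrt t)$. By Theorem 2.1, no efficient algorithm improves on the Gaussian mechanism by more than logarithmic factors.

**Dense datasets.** On the full cube we obtain the other exponent.

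**Theorem 2.2 (Dense records).** *Fix $k\ge3$ and $0<\gamma<1/4$, and assume the tensor PCA hypothesis of order $k$ (Hypothesis 5.5). Let $n\to\infty$, let $\omega(1)\le m\le n^{O(1)}$ and $\delta\le1/(400m)$, and suppose that*
$$m\le n^{k/4-\gamma}/\varepsilon .$$
*For an absolute constant $c>0$, no polynomial-time $(\varepsilon,\delta)$-differentially private algorithm has error at most $cm^2$ on all normalized workloads of order $k$ on $\{0,1\}^n$.*

**Matching algorithms.** The guarantees of Cohen-Addad et al. (2024) concern the table of marginals itself. They do not transfer to linear combinations by post-processing, since a normalized workload can greatly amplify errors in the table. We construct relaxations adapted to the workload.

**Theorem 2.3 (Arbitrary workloads).** *For every normalized workload of order $k$, perturb-and-project can be run in polynomial time with error*
$$O_k\Big(m\cdot\Gamma\cdot\frac{\sqrt{\log(2n)\log(2/\delta)}}{\varepsilon}\Big).$$
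*Here $\Gamma=t^{k/2}$ if $\mathcal X$ consists of $t$-sparse vectors and is closed under changing ones to zeros, and $\Gamma=n^{\lceil k/2\rceil/2}$ if $\mathcal X=\{0,1\}^n$.*

Thus Theorem 2.1 is tight up to logarithmic factors, jointly in $m$, $t$ and $\varepsilon$. Theorem 2.2 gives the exact exponent of the sample complexity for even $k$.

**General convex sets.** Suppose now that the records are points of a convex set $\mathcal S$ in the unit ball, that the goal is to release their sum, and that $\mathcal S$ is given by a projection oracle. Perturb-and-project calls the oracle once. Its error is $O(m\,\mathcal G(\mathcal S)\sqrt{\log(2/\delta)}/\varepsilon)$, where $\mathcal G$ denotes Gaussian complexity. The next result needs no hardness assumption.

**Theorem 2.4 (One projection is optimal).** *Let $m\ge2^{14}$, $0<\delta\le m^{-2}$, $Q\ge1$ and $G\ge2\sqrt{\log(Q/\delta)}$. There is a finite family of convex bodies in the unit ball, in dimension $\mathrm{poly}(m,G)$, with the following properties.*

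1. *Every body in the family has Gaussian complexity at most $2G$.*
2. *For every body in the family, some $(\varepsilon,\delta)$-differentially private algorithm has error $O(m\sqrt{\log m\log(1/\delta)}/\varepsilon)$.*
3. *Suppose an algorithm makes at most $Q$ oracle calls and is $(\varepsilon,\delta)$-differentially private for every body in the family. Then on some body and dataset its error is*
$$\Omega\Big(m\cdot\min\Big\{m,\ \frac{G\log(1/\delta)}{\varepsilon\sqrt{\log(Q/\delta)}}\Big\}\Big).$$

For $Q\le\delta^{-O(1)}$, this matches perturb-and-project up to a constant factor in all of $m,G,\varepsilon,\delta$. It also applies to privately releasing projections under Euclidean adjacency, because the mean of the records has sensitivity $2/m$.

**What is not proved.** In Theorems 2.1 and 2.2 the workload is part of the input. These theorems do not show hardness for the fixed workload that lists every marginal once. For dense records, we do not obtain matching bounds for $m\gg n^{k/4}/\varepsilon$, and for odd $k$ a factor $n^{1/4}$ separates Theorems 2.2 and 2.3.

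## 3 Related work

**Projection mechanisms.** The framework is due to Nikolov et al. (2013). Dwork et al. (2015a) obtained the factor $n^{\lceil k/2\rceil/2}$ for arbitrarily weighted marginals. Cohen-Addad et al. (2024) improved it for unweighted marginals of odd order and treated sparse records. Błasiok et al. (2019) and Nikolov (2023) give mechanisms that adapt to the metric entropy of a workload, in time polynomial in the size of the universe. Nikolov asks whether the optimal error for a given workload can be achieved efficiently, and defines efficiency through oracle access to the convex set. Theorem 2.4 gives a negative answer for general workloads of bounded Euclidean sensitivity.

**Hardness of private release.** Dwork et al. (2009) connected private release to traitor tracing. Ullman (2013), the closest predecessor of our work, proved that answering $m^{2+o(1)}$ counting queries given as input is hard if one-way functions exist. Under a stronger assumption his queries are circuits of depth six. We follow his strategy of hiding a fingerprinting code in the queries. Kowalczyk et al. (2018) treat fixed families of exponential size. Ullman and Vadhan (2011) prove hardness for two-way marginals, but only for algorithms that output synthetic data. Georgiev and Hopkins (2022) and Chen et al. (2026) give computational gaps for private statistical estimation.

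**Fingerprinting.** Our code is a version of that of Tardos (2008), whose use in privacy was developed by Bun et al. (2014) and Dwork et al. (2015b). The uniform prior appears in Bun et al. (2017). Duplicating records to obtain the dependence on $\varepsilon$ and $\delta$ follows Steinke and Ullman (2016).

**Planted problems and oracles.** Our two hypotheses are standard in average-case complexity; see Berthet and Rigollet (2013), Montanari and Richard (2014), Zhang and Xia (2018), and Brennan and Bresler (2020). Hirahara and Shimizu (2023) study amplification of weak algorithms for planted problems. Hiding a point just outside a ball is the classical way to prove oracle lower bounds for the diameter (Brieden et al., 2001).

## Organization

Section 4 gives an overview. Section 5 proves the general reduction. We apply it to obtain Theorem 2.1 in Section 6. Appendix A proves Theorems 2.2 and 2.3, and Appendix B proves Theorem 2.4. Appendix C states the standard facts we use.

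## Notation

Random variables are in **boldface**. Logarithms are natural. A constant $C_k$ depends only on $k$ and may change between occurrences. A probability is *negligible* if it is smaller than every inverse polynomial. Running time counts arithmetic operations and draws from standard distributions. Parameter sequences are efficiently computable. When we run an algorithm on an input outside its promise, we stop it at its time bound and default to the output $0$.

**Vectors, matrices, tensors.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The nuclear norm is $\|\cdot\|_{\rm nuc}$. Tensors are flattened into vectors unless stated otherwise.

**Sets and projections.** For a compact convex set $\mathcal S$, we write $\Pi_{\mathcal S}$ for the projection, $h_{\mathcal S}(y)=\max_{z\in\mathcal S}\langle y,z\rangle$ for the support function, and $\mathcal G(\mathcal S)=\mathbb E\,h_{\mathcal S}(\mathbf g)$, where $\mathbf g$ is standard Gaussian.

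## 4 Techniques

**Accuracy points at individuals.** Take $s$ correlated codewords of length $N\gg s^2$. The *innovation* of a codeword is the part that cannot be predicted from the others. For our code, the innovations sum to a multiple of the mean codeword. Every accurate estimate of the mean therefore correlates with some user's innovation.

**Privacy points at absent individuals.** We build a workload whose value on the record of user $i$ is a noisy copy of the $i$-th codeword. By privacy, the output still correlates with the innovation of user $i$ after that user's record is removed. The only remaining source of this correlation is the public workload. An inefficient algorithm can search the workload for the missing record. An efficient algorithm that achieves the same correlation has solved a planted problem.

**Records as cliques.** Let the vertices of a graph be the attribute values. A record is a set of $t$ vertices, and a workload with one query for each pair of attributes is a labeling of the edges by signs. Writing a codeword of length $\binom t2$ on a record plants a known sign pattern on $t$ vertices. After multiplying by this pattern, it is a planted clique. Our reduction plants all users but one itself, so it knows every record that the private algorithm receives. The last user comes from the challenge graph.

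**Why the exponents are tight.** Tracing $s$ users needs $N\approx s^2$ coordinates, and writing $N$ coordinates on a record plants a signal of strength $\sqrt N\approx s$. So the privacy threshold is at least the threshold for *detecting* a planted record. Perturb-and-project succeeds at the threshold for *certifying* that there is none. For dense and sparse tensors, these two thresholds are believed to coincide.

**Two obstacles.** First, the hidden user must be distributed exactly like the others, although their cliques overlap. We resolve overlaps by a damped majority, which can be simulated without knowing the hidden clique. Second, the resulting test accepts with probability only about $1/s$. Splitting the signal into independent copies would lose a polynomial factor. We instead run the test on correlated noisy copies and apply reverse hypercontractivity, which costs a factor two in the signal.

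## 5 Private algorithms accuse absent users

Fix $m$, an integer $N\ge200$, and reals $s_0,\ell_0\ge1$. Put $\tau=s_0\ell_0$ and
$$s=\min\{m,\lfloor s_0\rfloor\},\qquad \ell=\min\{\lfloor m/s\rfloor,\lfloor\ell_0\rfloor\},\qquad R=\max\{1,\lfloor m/\tau\rfloor\}.$$
Then $\frac14\min\{m,\tau\}\le s\ell\le\min\{m,\tau\}$. Consequently
$$Rs\ell\le m,\qquad Rs^2\ell^2\ge\tfrac1{32}\,m\min\{m,\tau\}.\tag{1}$$

There are $Rs$ users, divided into $R$ groups of size $s$. Let $a(i)$ be the group of user $i$. Split $\mathbb R^{RN}$ into $R$ blocks of length $N$, and write $y_a$ for block $a$ of $y$.

For each group $a$ and coordinate $J\in[N]$, draw $\mathbf p_{a,J}$ independently and uniformly from $[0,1]$. Given these, draw independent signs $\mathbf w_i(J)$, equal to $+1$ with probability $\mathbf p_{a(i),J}$. The *codeword* $\mathbf u_i\in\mathbb R^{RN}$ equals $\mathbf w_i/\sqrt N$ on block $a(i)$ and is zero elsewhere. Define the mean and the innovations by
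$$\bar{\mathbf u}=\frac1{Rs}\sum_i\mathbf u_i,\qquad \boldsymbol\zeta_i=\mathbf u_i-\frac1{s+1}\sum_{j\ne i:\ a(j)=a(i)}\mathbf u_j .$$

For $y\in\mathbb R^{RN}$, let $\tilde y$ be obtained by clipping each coordinate to absolute value at most $1/(R\sqrt N)$. We say that $y$ *accuses* $i$ if
$$R\langle\tilde y,\boldsymbol\zeta_i\rangle>\frac1{16s}.$$

**Lemma 5.1 (Innovations).**

1. *Condition on all codewords except $\mathbf u_i$. For every fixed $y$ and $z>0$,*
$$\mathbb P\big[\langle y,\boldsymbol\zeta_i\rangle>z\|y_{a(i)}\|\big]\le e^{-Nz^2/2}.$$
*In particular, $y$ accuses $i$ with probability at most $e^{-N/(512s^2)}$.*
2. *With probability at least $0.9$, every $y$ with $\|y-\bar{\mathbf u}\|\le1/(4\sqrt R)$ accuses at least a $1/(32s)$ fraction of the users.*

*Proof.* Suppose that $h$ of the other $s-1$ signs in a coordinate of group $a(i)$ equal $+1$. By Laplace's rule of succession, $\mathbf w_i(J)=+1$ with conditional probability $(h+1)/(s+1)$. Its conditional mean is therefore the sum of the other signs divided by $s+1$. Hence the coordinates of $\boldsymbol\zeta_i$ in block $a(i)$ are conditionally independent and centered, and each ranges over an interval of length $2/\sqrt N$. Hoeffding's inequality gives the first bound. The second follows from $\|R\tilde y_{a(i)}\|\le1$.

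For part 2, note that $R\|\bar{\mathbf u}\|^2$ is an average of $RN$ independent variables in $[0,1]$. Each has mean at least $\mathbb E(2\mathbf p_{a,J}-1)^2=1/3$. So $R\|\bar{\mathbf u}\|^2\ge1/4$ except with probability $e^{-N/72}\le0.1$.

Assume this holds. Clipping does not increase the distance to $\bar{\mathbf u}$, so
$$\langle\tilde y,\bar{\mathbf u}\rangle\ge\|\bar{\mathbf u}\|\Big(\|\bar{\mathbf u}\|-\frac1{4\sqrt R}\Big)\ge\frac1{8R}.$$
Summing the definition of the innovations gives $\frac1{Rs}\sum_i\boldsymbol\zeta_i=\frac2{s+1}\bar{\mathbf u}$. The scores $R\langle\tilde y,\boldsymbol\zeta_i\rangle$ thus have average at least $\frac1{4(s+1)}\ge\frac1{8s}$. Each score is at most $2$, so at least a $1/(32s)$ fraction of them exceed $1/(16s)$. ∎

Fix a class of admissible workloads and a dummy record $x_\perp$.

**Definition 5.2 (Embedding).** An *embedding of strength $\eta$* consists of a random workload $\mathbf q$ with values in $\mathbb R^{RN}$ and random records $\mathbf x_i$, jointly distributed with the code. We require that, with probability at least $0.9$, the workload is admissible and
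$$\Big\|\frac1{Rs}\sum_i\mathbf q(\mathbf x_i)-\eta\bar{\mathbf u}\Big\|\le\frac{\eta}{8\sqrt R}.\tag{2}$$

Let $\mathbf D$ contain $\ell$ copies of each $\mathbf x_i$ and $m-Rs\ell$ dummy records. Let $\mathbf D_{-i}$ be obtained by replacing the $\ell$ records of user $i$ with dummies. For an algorithm $\mathcal A$ and any dataset $D$, put
$$\mathbf y(D)=\frac{\mathcal A(\mathbf q,D)-(m-Rs\ell)\,\mathbf q(x_\perp)}{\eta Rs\ell}.$$

**Theorem 5.3 (Accusing an absent user).** *Suppose that on every admissible workload, $\mathcal A$ is $(\varepsilon,\delta)$-differentially private and has error at most $2^{-15}\eta^2m\min\{m,\tau\}$. Then for every embedding of strength $\eta$ and a uniformly random user $\mathbf i$,*
$$\mathbb P\big[\mathbf y(\mathbf D_{-\mathbf i})\text{ accuses }\mathbf i\big]\ge\frac{e^{-\varepsilon\ell}}{64s}-\ell\delta .$$
*If $\ell_0=1/\varepsilon$ and $\delta\le1/(400m)$, this is at least $1/(400s)$.*

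*Proof.* By (1), the error is at most $2^{-10}\eta^2Rs^2\ell^2$. On an admissible workload, Markov's inequality gives, with probability at least $15/16$,
$$\Big\|\mathbf y(\mathbf D)-\frac1{\eta Rs}\sum_i\mathbf q(\mathbf x_i)\Big\|\le\frac{\eta\sqrt R\,s\ell/8}{\eta Rs\ell}=\frac1{8\sqrt R}.$$
Combine this with (2) and Lemma 5.1(2). With probability at least $0.7/(32s)\ge1/(64s)$, the workload is admissible and $\mathbf y(\mathbf D)$ accuses $\mathbf i$.

Now fix the code, an admissible workload, the records and the user $i$. Accusing $i$ is then a fixed event in the output of $\mathcal A$. The datasets $\mathbf D$ and $\mathbf D_{-i}$ differ in at most $\ell$ records, so applying the definition of privacy $\ell$ times gives
$$\mathbb P[\mathbf y(\mathbf D)\text{ accuses }i]\le e^{\varepsilon\ell}\big(\mathbb P[\mathbf y(\mathbf D_{-i})\text{ accuses }i]+\ell\delta\big).$$
Averaging proves the first claim. For the second, use $\varepsilon\ell\le1$, $\ell\delta\le1/(400s)$ and $1/(64e)\ge1/200$. ∎

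### 5.1 From rare accusations to detection

An algorithm *distinguishes* two distributions if it accepts one with probability $1-o(1)$ and the other with probability $o(1)$. Both hypotheses below are meant for every fixed $\gamma>0$ and along every sequence of sizes tending to infinity.

**Hypothesis 5.4 (Planted clique of order $k$).** *A null instance assigns independent uniform signs to the $k$-subsets of $[v]$. A planted instance additionally sets to $+1$ the signs of all $k$-subsets of a uniformly random set of $\kappa$ vertices. If $\kappa\le v^{1/2-\gamma}$, no randomized polynomial-time algorithm distinguishes the two.*

**Hypothesis 5.5 (Tensor PCA of order $k$).** *Let $\phi(x)=x^{\otimes k}/n^{k/2}$. A null instance is a standard Gaussian tensor $\mathbf Z\in(\mathbb R^n)^{\otimes k}$. A planted instance is $\lambda\phi(\mathbf x)+\mathbf Z$, with $\mathbf x$ uniform in $\{\pm1\}^n$. If $\lambda\le n^{k/4-\gamma}$, no randomized polynomial-time algorithm distinguishes the two.*

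Define *weakly planted* instances as follows. For cliques, the signs inside the hidden set are independent with mean $1/2$, and the other signs remain uniform. For tensors, $\lambda$ is replaced by $\lambda/2$.

**Lemma 5.6 (Amplification).** *In either problem, suppose that a polynomial-time test accepts weakly planted instances with inverse-polynomial probability and null instances with negligible probability. Then a polynomial-time algorithm distinguishes planted from null instances.*

*Proof.* Let $p$ be an inverse-polynomial lower bound on the first probability. Precede the test with a random permutation of the vertices, or with a random sign change of the $n$ coordinates, applied in every mode. This preserves the null distribution. It also makes the acceptance probability on weakly planted instances at least $p$ for every fixed hidden object.

A *trial* adds noise to the input and then runs the test. For cliques, the noise resamples each sign with probability $1/2$. For tensors, it replaces $Y$ by $Y/2+(\sqrt3/2)\mathbf Z'$, with $\mathbf Z'$ a fresh Gaussian tensor. The noise maps null instances to null instances and planted instances to weakly planted ones.

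Fix the hidden object. Let $\mathbf z$ be the remaining randomness of the planted instance, namely the signs outside the clique or the Gaussian tensor. Let $f(z)$ be the probability that the test accepts a weakly planted instance with this part equal to $z$. Then $\mathbb Ef\ge p$, and a trial on the planted instance accepts with probability $T_{1/2}f(\mathbf z)$, where $T_{1/2}$ is the noise operator. By Fact C.2, this probability is at least $\beta p^2$ except with probability $\beta$ over $\mathbf z$.

Take $\beta=1/v$ or $\beta=1/n$, respectively. Run $\lceil(\beta p)^{-2}\rceil$ independent trials on the input, and accept if any trial accepts. A planted instance is rejected with probability at most $\beta+e^{-1/\beta}$. By a union bound, a null instance is accepted with negligible probability. ∎

## 6 Counting queries on sparse datasets

*Proof of Theorem 2.1.* We apply Section 5 with
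$$N=\binom tk,\qquad s_0=\frac{t^{k/2}}{\log t},\qquad \ell_0=\frac1\varepsilon .$$
Note that $s\to\infty$. Identify the coordinates $J\in[N]$ with the $k$-sets of attributes. Put
$$A=\lceil t^{1+\gamma}\rceil,\qquad v=tA,\qquad \kappa=\lceil t\log^2t\rceil .$$
Then $\kappa\le v^{1/2-\gamma'}$ for a constant $\gamma'>0$ and all large $t$.

**The workloads.** Each attribute has $RA$ values, of which we allot $A$ to each group. Let $V_a$ be the set of $v$ attribute-value pairs allotted to group $a$. A *cell of type $(a,J)$* is a $k$-subset of $V_a$ with one element for each attribute in $J$.

A labeling $g$ of the cells by signs defines a workload. Set $q(x)_{a,J}=g(e)/\sqrt N$ if the values of $x$ on $J$ form a cell $e$ of type $(a,J)$, and $q(x)_{a,J}=0$ otherwise. For each $J$, at most one group contributes, so $\|q(x)\|\le1$.

The positive and negative parts of the coordinates of $q$ are $k$-attribute counting queries scaled by $1/\sqrt N$. Together they form a normalized workload. Subtracting their answers at most doubles the error. It therefore suffices to rule out an algorithm $\mathcal A$ with error $2^{-15}m\min\{m,\tau\}/9$ on the signed workloads, which we take as the admissible class. The dummy record has every attribute missing.

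**The embedding.** Each user $i$ draws a uniform $\kappa$-subset $\mathbf C_i\subseteq V_{a(i)}$, independently of everything else. For each attribute, the record $\mathbf x_i$ takes the first value that occurs in $\mathbf C_i$. The attribute is missing if there is none.

Let $\psi(z)=\operatorname{sign}(z)/3$, with $\psi(0)=0$. Given the code and the sets, label the cells independently so that a cell $e$ of type $(a,J)$ satisfies
$$\mathbb E\,\mathbf g(e)=\psi\Big(\sum_{j:\ e\subseteq\mathbf C_j}\mathbf w_j(J)\Big).\tag{3}$$

We claim that this is an embedding of strength $1/3$. Call $(i,J)$ *clean* if $\mathbf x_i$ has values on all of $J$ and the cell they form is contained in no other $\mathbf C_j$. The probability that $(i,J)$ is not clean is at most
$$\pi:=k(1-1/t)^\kappa+s(\kappa/v)^k\le ke^{-\log^2t}+t^{k/2}\Big(\frac{2\log^2t}{t}\Big)^k=o(1).$$

Put $\mathbf d_{i,J}=\sqrt N\,\mathbf q(\mathbf x_i)_{a(i),J}-\mathbf w_i(J)/3$, so that $|\mathbf d_{i,J}|\le4/3$. Condition on the code and the sets. Clean pairs use distinct cells, so by (3) their variables $\mathbf d_{i,J}$ are independent and centered, with variance at most $1$. Separating clean pairs from the rest gives
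$$\mathbb E\Big(\frac1s\sum_{i:\ a(i)=a}\mathbf d_{i,J}\Big)^2\le\frac2s+4\pi .$$
Summing over the $RN$ coordinates,
$$\mathbb E\Big\|\frac1{Rs}\sum_i\mathbf q(\mathbf x_i)-\frac{\bar{\mathbf u}}3\Big\|^2\le\frac{2/s+4\pi}{R}=o(1/R).$$
Markov's inequality yields (2), which proves the claim.

**The test.** The following procedure samples the workload without knowing one of the sets.

> **Algorithm 1: Detecting a weakly planted clique**
>
> **Input:** a sign $b(e)$ for each $k$-subset $e$ of $[v]$.
>
> 1. Sample the code and a uniform user $i$. Identify $[v]$ with $V_{a(i)}$.
> 2. Sample $\mathbf C_j$ and form $\mathbf x_j$ for every $j\ne i$.
> 3. For each cell $e$ of type $(a,J)$, let $z_e=\sum_{j\ne i:\ e\subseteq\mathbf C_j}\mathbf w_j(J)$. Draw $\mathbf g(e)$ independently. Its mean is $\psi(z_e)$ if $a\ne a(i)$, and otherwise is
> $$\psi(z_e)+2b(e)\big(\psi(z_e+\mathbf w_i(J))-\psi(z_e)\big).$$
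> 4. Run $\mathcal A$ on the resulting workload and $\mathbf D_{-i}$.
>
> **Return:** accept if $\mathbf y(\mathbf D_{-i})$ accuses $i$.

The values of $\psi$ at consecutive integers differ by at most $1/3$. So the mean in step 3 lies in $[-1,1]$, as required. The dataset $\mathbf D_{-i}$ uses only known records, and the test runs in polynomial time.

Suppose that the input is weakly planted, and call its hidden set $\mathbf C_i$. Given this set, the signs $b(e)$ are independent, with mean $1/2$ if $e\subseteq\mathbf C_i$ and mean $0$ otherwise. After averaging over them, the labels are independent with exactly the means in (3). The code, the user, the records and the workload therefore have the joint distribution of Theorem 5.3. The test accepts with probability at least $1/(400s)$.

Suppose instead that the input is null. After averaging over it, the labels are independent with means $\psi(z_e)$, which do not involve $\mathbf w_i$. Hence $\mathbf y(\mathbf D_{-i})$ is conditionally independent of $\mathbf u_i$ given the other codewords. By Lemma 5.1(1), the test accepts with probability at most
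$$e^{-N/(512s^2)}=e^{-\Omega_k(\log^2t)}.$$
This is negligible, so Lemma 5.6 contradicts Hypothesis 5.4. ∎

## References

- Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
- Błasiok, J., Bun, M., Nikolov, A., and Steinke, T. Towards instance-optimal private query release. *SODA*, 2019.
- Borell, C. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
- Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- Bun, M., Steinke, T., and Ullman, J. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.
- Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
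- Chen, S., Ding, J., Majid, M., and McKelvie, W. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254, 2026.
- Cohen-Addad, V., d'Orsi, T., Epasto, A., Mirrokni, V., and Zhong, P. Perturb-and-project: Differentially private similarities and marginals. *ICML*, 2024.
- Dwork, C., Naor, M., Reingold, O., Rothblum, G., and Vadhan, S. On the complexity of differentially private data release. *STOC*, 2009.
- Dwork, C., Nikolov, A., and Talwar, K. Efficient algorithms for privately releasing marginals via convex relaxations. *Discrete Comput. Geom.*, 2015a.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. *FOCS*, 2015b.
- Georgiev, K. and Hopkins, S. Privacy induces robustness: Information-computation gaps and sparse mean estimation. *NeurIPS*, 2022.
- Hirahara, S. and Shimizu, N. Hardness self-amplification: Simplified, optimized, and unified. *STOC*, 2023.
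- Hsieh, J.-T., Kothari, P., and Mohanty, S. A simple and sharper proof of the hypergraph Moore bound. *SODA*, 2023.
- Kowalczyk, L., Malkin, T., Ullman, J., and Wichs, D. Hardness of non-interactive differential privacy from one-way functions. *CRYPTO*, 2018.
- Montanari, A. and Richard, E. A statistical model for tensor PCA. *NeurIPS*, 2014.
- Nikolov, A. Private query release via the Johnson–Lindenstrauss transform. *SODA*, 2023.
- Nikolov, A., Talwar, K., and Zhang, L. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.
- Steinke, T. and Ullman, J. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
- Tardos, G. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.
- Tropp, J. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- Ullman, J. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. *STOC*, 2013.
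- Ullman, J. and Vadhan, S. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.
- Zhang, A. and Xia, D. Tensor SVD: Statistical and computational limits. *IEEE Trans. Inf. Theory*, 2018.

## A Dense datasets and matching relaxations

On the full cube we use records in $\{\pm1\}^n$. This affine change of variables preserves the order of a workload.

### A.1 The reduction from tensor PCA

We need the planted workload to be bounded on every record, including those that are not in the dataset.

**Lemma A.1.** *Let $k\ge3$ and $s\le n^{k/4}$, and let $\mathbf x_1,\dots,\mathbf x_s$ be independent and uniform in $\{\pm1\}^n$. Put $\theta=\log n/\sqrt n$, so that $s\theta^k=o(1)$. With probability $1-o(1)$,*
$$\max_{i\ne j}|\langle\phi(\mathbf x_i),\phi(\mathbf x_j)\rangle|\le\theta^k,\qquad \max_{x\in\{\pm1\}^n}\sum_i|\langle\phi(\mathbf x_i),\phi(x)\rangle|\le9 .$$

*Proof.* Fix $x$ and let $\mathbf z_i=\langle\mathbf x_i,x\rangle/n$. Then $\langle\phi(\mathbf x_i),\phi(x)\rangle=\mathbf z_i^k$ and $\mathbb P[|\mathbf z_i|>\theta]\le2e^{-\log^2n/2}$. A union bound over pairs proves the first claim.

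Let $\mathbf r_i=\mathbf z_i^2\,1[|\mathbf z_i|>\theta]$, so that $|\mathbf z_i|^k\le\theta^k+\mathbf r_i$. The even moments of $\sqrt n\,\mathbf z_i$ are at most those of a standard Gaussian, so $\mathbb Ee^{n\mathbf z_i^2/4}\le\sqrt2$. By Cauchy–Schwarz, for large $n$,
$$\mathbb Ee^{n\mathbf r_i/8}\le1+\big(\sqrt2\cdot2e^{-\log^2n/2}\big)^{1/2}\le1+1/s .$$
Hence $\mathbb P[\sum_i\mathbf r_i\ge8]\le e^{1-n}$. A union bound over the $2^n$ choices of $x$ finishes the proof. ∎

*Proof of Theorem 2.2.* We apply Section 5 with
$$N=\lceil n^{k/2-\gamma}\rceil,\qquad s_0=n^{k/4-\gamma},\qquad\ell_0=1/\varepsilon .$$
Then $m\le\tau$, $R=1$, $s\to\infty$ and $N\ge n$. The admissible workloads are the normalized workloads of order $k$. The dummy record is the all-ones vector. Suppose that $\mathcal A$ has error at most $2^{-15}m^2/144$.

**The embedding.** Draw the records uniformly and independently of the code. Draw an independent standard Gaussian matrix $\mathbf W\in\mathbb R^{N\times n^k}$, and set
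$$\mathbf M=\frac{\mathbf W}{\sqrt N}+\sum_j\mathbf u_j\,\phi(\mathbf x_j)^{\mathsf T},\qquad \mathbf q(x)=\frac1{12}\mathbf M\phi(x).\tag{4}$$

Each $\mathbf W\phi(x)$ is a standard Gaussian vector in $\mathbb R^N$. Its norm exceeds $\sqrt N+\sqrt{2n}\le3\sqrt N$ with probability at most $e^{-n}$. By a union bound and Lemma A.1, with probability $1-o(1)$ we have $\|\mathbf M\phi(x)\|\le3+9$ for all $x$. In that case $\mathbf q$ is admissible.

Let $\bar{\boldsymbol\phi}=\frac1s\sum_j\phi(\mathbf x_j)$. On the event of Lemma A.1, $|\langle\phi(\mathbf x_j),\bar{\boldsymbol\phi}\rangle-1/s|\le\theta^k$ for every $j$. Therefore
$$\|\mathbf M\bar{\boldsymbol\phi}-\bar{\mathbf u}\|\le\|\mathbf W\bar{\boldsymbol\phi}\|/\sqrt N+s\theta^k .$$
Given the records, the first term has second moment $\|\bar{\boldsymbol\phi}\|^2\le1/s+\theta^k=o(1)$. So (4) is an embedding of strength $1/12$.

**The test.** Put $\lambda=2\sqrt N$, which is at most $n^{k/4-\gamma/3}$ for large $n$. On input $Y\in\mathbb R^{n^k}$, sample the code, a uniform user $i$, the records $\mathbf x_j$ for $j\ne i$, and a standard Gaussian matrix $\mathbf W'$. Form the workload of the matrix
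$$\mathbf M=\frac{\mathbf u_iY^{\mathsf T}+(\mathrm{Id}-\mathbf u_i\mathbf u_i^{\mathsf T})\mathbf W'}{\sqrt N}+\sum_{j\ne i}\mathbf u_j\,\phi(\mathbf x_j)^{\mathsf T}.$$
Accept if $\mathbf y(\mathbf D_{-i})$ accuses $i$.

For every unit vector $u$ and a standard Gaussian $\mathbf Z$, the matrix $u\mathbf Z^{\mathsf T}+(\mathrm{Id}-uu^{\mathsf T})\mathbf W'$ is standard Gaussian. A weakly planted input has the form $Y=\sqrt N\phi(\mathbf x_i)+\mathbf Z$, so it produces exactly the distribution (4). By Theorem 5.3 it is accepted with probability at least $1/(400s)$.

A null input produces (4) with the term $j=i$ deleted. The output is then conditionally independent of $\mathbf u_i$ given the other codewords. By Lemma 5.1(1), the test accepts with probability at most $e^{-n^\gamma/512}$. Lemma 5.6 now contradicts Hypothesis 5.5. ∎

### A.2 Relaxations for arbitrary workloads

*Proof of Theorem 2.3.* By Fact C.1, it suffices to find a convex set $\mathcal S\supseteq q(\mathcal X)$ with an efficient projection and $\mathcal G(\mathcal S)\le C_k\Gamma\sqrt{\log(2n)}$.

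We use one observation in both cases. Take $q$ to be multilinear, and let $q_0,\dots,q_k$ be its homogeneous parts. Suppose $\|q\|\le1$ on the vertices of a cube $[0,1]^U$ or $[-1,1]^n$. By multilinearity, the same bound holds on the whole cube. By interpolation, $q_j(z)$ is a fixed linear combination of $q(0),q(z/k),\dots,q(z)$. Hence $\|q_j\|\le C_k$ on that cube.

**Sparse records.** Write $q(x)=\sum_{|e|\le k}a_e\prod_{i\in e}x_i$, with $a_e\in\mathbb R^d$. Let $x\in\mathcal X$ have support $U$. Every vector supported in $U$ belongs to $\mathcal X$, so the observation applies to $[0,1]^U$.

Substitute $z_i=(1+\xi_i)/2$ in $q_j$, where $\xi\in\{\pm1\}^U$. The Fourier coefficients of degree $j$ are then $2^{-j}a_e$ for $e\subseteq U$ with $|e|=j$. Parseval's identity, summed over $j$, gives $\sum_{e\subseteq U}\|a_e\|^2\le C_k$. By Cauchy–Schwarz, $\sum_{e\subseteq U}\|a_e\|\le C_kt^{k/2}$. Since $q(x)=\sum_{e\subseteq U}a_e$, we get
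$$q(x)\in\mathcal S:=C_kt^{k/2}\cdot\operatorname{conv}\big(\{0\}\cup\{a_e/\|a_e\|:a_e\ne0\}\big).$$
This is an explicit polytope with $n^{O(k)}$ vertices. Its Gaussian complexity is at most $C_kt^{k/2}\sqrt{\log(2n)}$.

**Dense records.** Gaussian complexity is additive under Minkowski sums, so we may treat each $q_j$ separately. The constant part needs only a single point. For $j\ge1$, let $B$ be the symmetric $j$-linear map with $B(x,\dots,x)=q_j(x)$. The polarization formula gives
$$\|B(x^1,\dots,x^j)\|\le C_k\qquad\text{for all }x^1,\dots,x^j\in\{\pm1\}^n.\tag{5}$$

Let $P=n^{\lfloor j/2\rfloor}$ and $P'=n^{\lceil j/2\rceil}$. Flatten the $l$-th coordinate of $B$ into a matrix $B_l\in\mathbb R^{P\times P'}$. For a record $x$, put $y=x^{\otimes\lfloor j/2\rfloor}$ and $z=x^{\otimes\lceil j/2\rceil}$, so that $q_j(x)_l=y^{\mathsf T}B_lz$. We use a matrix version of the degree reweighting of Hsieh et al. (2023):
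$$H=\frac{\mathrm{Id}}P+\sum_lB_lB_l^{\mathsf T},\qquad H'=\frac{\mathrm{Id}}{P'}+\sum_lB_l^{\mathsf T}B_l,\qquad\tilde B_l=H^{-1/2}B_l(H')^{-1/2}.$$

Square (5), set the first $\lfloor j/2\rfloor$ arguments to $x$, and average the others over independent uniform sign vectors. This gives $\sum_l\|B_l^{\mathsf T}y\|^2\le C_k$, and hence $y^{\mathsf T}Hy\le C_k$. In the same way, $z^{\mathsf T}H'z\le C_k$. So the matrix $X=H^{1/2}yz^{\mathsf T}(H')^{1/2}$ has nuclear norm at most $C_k$, and
$$q_j(x)\in\mathcal S_j:=\big\{(\langle\tilde B_l,X\rangle)_{l\le d}:\ \|X\|_{\rm nuc}\le C_k\big\}.$$

Since $(H')^{-1}\preceq P'\,\mathrm{Id}$ and $\sum_lB_lB_l^{\mathsf T}\preceq H$, we have $\sum_l\tilde B_l\tilde B_l^{\mathsf T}\preceq P'\,\mathrm{Id}$. Likewise $\sum_l\tilde B_l^{\mathsf T}\tilde B_l\preceq P\,\mathrm{Id}$. By Fact C.3,
$$\mathcal G(\mathcal S_j)=C_k\,\mathbb E\Big\|\sum_l\mathbf g_l\tilde B_l\Big\|\le C_k\sqrt{2P'\log(P+P')}.$$
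This is the required bound. Projection onto $\sum_j\mathcal S_j$ is a semidefinite program of polynomial size. ∎

## B Convex sets given by an oracle

*Proof of Theorem 2.4.* We apply Section 5 with
$$N=\lceil G^2m^2\rceil,\qquad s_0=\frac{G}{2\sqrt{\log(Q/\delta)}},\qquad\ell_0=\frac{\log(1/\delta)}{4\varepsilon}.$$
Let $\rho=G/\sqrt N\le1/m$. Let $\mathcal B_a$ be the ball of radius $\rho$ centered at the origin in block $a$ of $\mathbb R^{RN}$. The family contains one body for each realization of the code:
$$\mathcal S=\operatorname{conv}\Big(\bigcup_a\mathcal B_a\ \cup\ \{\mathbf u_i\}_i\Big).$$

**Part 1.** Gaussian concentration for the norms of the blocks, and the usual bound on a maximum of Gaussians, give
$$\mathcal G(\mathcal S)\le\rho\big(\sqrt N+\sqrt{2\log R}\big)+\sqrt{2\log(m+1)}\le2G .$$
Here we used $R\le m$ and $G\ge2\sqrt{2\log m}$.

**Part 2.** Every point of $\mathcal S$ is within distance $\rho$ of $\mathcal S_0=\operatorname{conv}(\{0\}\cup\{\mathbf u_i\}_i)$. Project each record onto $\mathcal S_0$, which moves the sum by at most $m\rho\le1$. Then apply Fact C.1 to $\mathcal S_0$, whose Gaussian complexity is at most $\sqrt{2\log(m+1)}$.

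**Part 3.** Take the identity workload on $\mathcal S$, the records $\mathbf x_i=\mathbf u_i$, and the dummy record $0$. This is an embedding of strength $1$. Suppose that the algorithm has error at most $2^{-15}m\min\{m,s_0\ell_0\}$ throughout the family. We have $s\ell\le m\le\delta^{-1/2}$ and $\delta^{1/4}\le2^{-7}$. So Theorem 5.3 gives
$$\mathbb P[\mathbf y(\mathbf D_{-\mathbf i})\text{ accuses }\mathbf i]\ge\frac{\delta^{1/4}/64-\delta^{1/2}}s\ge\frac{\delta^{1/2}}s\ge\delta.\tag{6}$$

Fix $i$, and define $\mathcal S'$ like $\mathcal S$ but without the point $\mathbf u_i$. Run the algorithm on $\mathbf D_{-i}$ with the oracle for $\mathcal S'$, allowing at most $Q$ calls. This run depends only on the other codewords and the algorithm's coins. By Lemma 5.1(1) and $N\ge256G^2$, it accuses $i$ with probability at most
$$e^{-N/(512s^2)}\le e^{-G^2/(2s^2)}\le(\delta/Q)^2 .$$

We show that this run almost always coincides with the real one. Let $z$ be one of its queries, and put $p=\Pi_{\mathcal S'}(z)$ and $y=z-p$. Then $\langle y,p\rangle=h_{\mathcal S'}(y)$. By the optimality condition for projections, $p$ is also the projection of $z$ onto $\mathcal S$ whenever $\langle y,\mathbf u_i\rangle\le h_{\mathcal S'}(y)$.

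By Lemma 5.1(1), except with probability $e^{-G^2/(2s^2)}\le(\delta/Q)^2$,
$$\langle y,\boldsymbol\zeta_i\rangle\le\frac\rho s\|y_{a(i)}\|\le\frac1s\,h_{\mathcal S'}(y).$$
The second inequality holds because $\mathcal B_{a(i)}\subseteq\mathcal S'$. The other codewords also lie in $\mathcal S'$, so the definition of $\boldsymbol\zeta_i$ gives
$$\langle y,\mathbf u_i\rangle\le\Big(\frac{s-1}{s+1}+\frac1s\Big)h_{\mathcal S'}(y)\le h_{\mathcal S'}(y).$$

By a union bound over the $Q$ calls, the two runs coincide except with probability $\delta^2$. The real run thus accuses $i$ with probability at most $2\delta^2<\delta$. This contradicts (6). ∎

## C Background

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\mathbb P[\mathcal A(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$ for all adjacent datasets $D,D'$ and all events $E$.

**Fact C.1 (Perturb-and-project; Nikolov et al., 2013; Cohen-Addad et al., 2024).** *Let $q$ be normalized, and let $\mathcal S\supseteq q(\mathcal X)$ be compact and convex. Put $\sigma=\sqrt{8\log(2/\delta)}/\varepsilon$. The algorithm that outputs $\Pi_{m\mathcal S}(q(D)+\sigma\mathbf g)$, with $\mathbf g$ standard Gaussian, is $(\varepsilon,\delta)$-differentially private. Its error is at most $\sigma m\,\mathcal G(\mathcal S)$.*

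Privacy is that of the Gaussian mechanism. The error bound follows by taking expectations in $\|\hat{\mathbf y}-q(D)\|^2\le\sigma\langle\mathbf g,\hat{\mathbf y}-q(D)\rangle$. The convex hull of $M$ points in the unit ball has Gaussian complexity at most $\sqrt{2\log M}$. Taking $\mathcal S=\operatorname{conv}q(\mathcal X)$ gives the bound for unbounded time stated in Section 2.

Let $T_{1/2}$ be the noise operator with correlation $1/2$, either on the uniform cube or on standard Gaussian space.

**Fact C.2 (Reverse hypercontractivity; Borell, 1982).** *Every $f\ge0$ satisfies $\|T_{1/2}f\|_{-1}\ge\|f\|_{1/2}$. Consequently, if $0\le f\le1$ and $\beta>0$, then*
$$\mathbb P\big[T_{1/2}f<\beta(\mathbb Ef)^2\big]\le\beta .$$

The consequence follows from $\mathbb E[1/T_{1/2}f]\le(\mathbb E\sqrt f)^{-2}\le(\mathbb Ef)^{-2}$ and Markov's inequality.

**Fact C.3 (Matrix Gaussian series; Tropp, 2015, Theorem 4.1.1).** *Let $B_l$ be $P\times P'$ matrices and let $\mathbf g_l$ be independent standard Gaussians. Put $\nu=\max\{\|\sum_lB_lB_l^{\mathsf T}\|,\|\sum_lB_l^{\mathsf T}B_l\|\}$. Then*
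$$\mathbb E\Big\|\sum_l\mathbf g_lB_l\Big\|\le\sqrt{2\nu\log(P+P')}.$$
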